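# Binomial Meta-Gradient Estimation as Picard Iteration: A Short Proof of the Error Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient-based meta-learning differentiates through $K$ steps of gradient descent, and this sequential backward pass dominates its cost. The BinomMAML estimator of Zhang et al. (2026) keeps only the terms of degree at most $L$ in the Hessians, and its error bounds decay super-exponentially in $L$. This work derives these bounds from one observation: the estimator is the $L$-th Picard iterate of a linear equation $\mathbf p=\bar{\mathbf g}+\mathbb T\mathbf p$, so its error is $\mathbb T^{L+1}\mathbf p$. The bounds for smooth, convex, and locally strongly convex losses then take a few lines each. The constants are the original ones, and the last two bounds hold for larger step sizes. The same equation gives the operator cascade that computes the estimator. Three accompanying inequalities, which concern baseline estimators, are false as published. We give a counterexample and characterize the step sizes for which they hold.

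## 1 Introduction

Meta-learning uses a family of related tasks to learn how to solve a new one from few samples. In model-agnostic meta-learning (MAML) (Finn et al., 2017), the learned object is a common starting point for gradient descent (GD). Training it requires the *meta-gradient*, which backpropagation obtains through one Hessian-vector product per GD step.

Several estimators reduce this cost. First-order MAML (FOMAML) ignores the Hessians (Finn et al., 2017). Truncated backpropagation (TruncMAML) uses only the last $L$ of them (Shaban et al., 2019), and implicit differentiation replaces the trajectory by an optimality condition (Rajeswaran et al., 2019). BinomMAML (Zhang et al., 2026) uses all the Hessians, but discards products of more than $L$ of them. Its main guarantee consists of three error bounds and their super-exponential decay (Theorems 3.6, 3.8 and 3.10 there). The original proof, the only one we know, manipulates nested sums through several auxiliary lemmas.

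The tool used here is classical. Successive substitution in a Volterra equation, with its factorially small remainder, underlies Picard iteration and the Peano–Baker series (see Baake & Schlägel, 2011). The closest use in learning is Highway backpropagation (Fagnou et al., 2025), which applies the same iteration to residual networks. Boughammoura (2026) also writes backpropagation as a finite Neumann series. The contributions of this work are as follows.

- A single remainder identity gives all three BinomMAML bounds, their decay, and the operator cascade. No outside result is needed beyond the binomial theorem and elementary linear algebra.
- The step-size limit $1/H$ is relaxed to $2/H$ for convex losses and to $2/(H+h)$ for locally strongly convex ones. The decay is shown to be factorial in all three settings.
- The original theorems also contain six inequalities for FOMAML and TruncMAML. Three follow from the same argument, and the other three are false. Section 4 and Appendix C treat the latter, and the main proof does not depend on them.

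Theorems 3.2, 3.6, 3.8 and 3.10 below are numbered like their counterparts in Zhang et al. (2026).

**Notation.** The symbol $\|\cdot\|$ is the Euclidean or spectral norm, and $\mathbf e_1,\mathbf e_2$ is the standard basis of $\mathbb R^2$. Empty sums vanish, $0^0=1$, and $\binom kl=0$ for $l>k$.

## 2 Preliminaries

### 2.1 Problem statement

All statements concern one task, so the task index is omitted. MAML runs

$$\boldsymbol\phi^0=\boldsymbol\theta\in\mathbb R^d,\qquad \boldsymbol\phi^{k+1}=\boldsymbol\phi^k-\alpha\nabla\ell^{\rm trn}(\boldsymbol\phi^k),\quad 0\le k<K,$$

with $\alpha>0$, and evaluates $\mathcal L(\boldsymbol\theta):=\ell^{\rm val}(\boldsymbol\phi^K)$. As in the original work, the derivatives

$$\mathbf A_k:=-\alpha\nabla^2\ell^{\rm trn}(\boldsymbol\phi^k),\qquad \mathbf g:=\nabla\ell^{\rm val}(\boldsymbol\phi^K)$$

are assumed to exist. By the chain rule, $\nabla\mathcal L(\boldsymbol\theta)=\mathbf p_0$, where

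$$\mathbf p_K=\mathbf g,\qquad \mathbf p_k=(\mathbf I+\mathbf A_k)\mathbf p_{k+1}. \tag{1}$$

For $0\le L\le K$, the three estimators are $\hat\nabla^{\rm FO}\mathcal L=\mathbf g$, $\hat\nabla^{\rm Tr}\mathcal L=\mathbf p_{K-L}$, and

$$\hat\nabla^{\rm Bi}\mathcal L=\mathbf g+\sum_{l=1}^L\ \sum_{0\le k_1<\dots<k_l<K}\mathbf A_{k_1}\cdots\mathbf A_{k_l}\,\mathbf g. \tag{2}$$

Their distances from $\mathbf p_0$ are denoted by $E^{\rm FO}$, $E^{\rm Tr}$ and $E^{\rm Bi}$. FOMAML is the case $L=0$ of either of the other two.

### 2.2 Challenges in the error analysis

For a loss that is only smooth, the products omitted from (2) can be bounded one at a time. Convexity, however, controls the factors $\mathbf I+\mathbf A_k$, which the expansion has broken apart.

Zhang et al. (2026) reassemble these factors by splitting and telescoping the omitted sum (their Lemma B.4). They then evaluate a sum of binomial coefficients, and run a second recursion to obtain the decay (Lemma B.7). Their algorithm is justified by a separate induction (Proposition A.1 and Lemma A.4). The approach below stops expanding after $L+1$ Hessians, so the remaining factors stay intact.

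## 3 Meta-gradient via Picard iteration

This section proves the remainder identity and states its consequences. The theorems are proved in Appendices A and B.

### 3.1 Meta-gradient estimation via a fixed-point equation

For a sequence of vectors $\mathbf x=(\mathbf x_0,\dots,\mathbf x_K)$, define

$$(\mathbb T\mathbf x)_k:=\sum_{j=k}^{K-1}\mathbf A_j\mathbf x_{j+1}.$$

Applying this definition $l\ge1$ times gives

$$(\mathbb T^l\mathbf x)_k=\sum_{k\le k_1<\dots<k_l<K}\mathbf A_{k_1}\cdots\mathbf A_{k_l}\,\mathbf x_{k_l+1}. \tag{3}$$

Let $\bar{\mathbf g}:=(\mathbf g,\dots,\mathbf g)$. Summing $\mathbf p_j-\mathbf p_{j+1}=\mathbf A_j\mathbf p_{j+1}$ over $j\ge k$ turns (1) into

$$\mathbf p=\bar{\mathbf g}+\mathbb T\mathbf p. \tag{4}$$

The Picard iterates of (4) are $\mathbf v^0:=\bar{\mathbf g}$ and $\mathbf v^{l+1}:=\bar{\mathbf g}+\mathbb T\mathbf v^l$.

**Proposition 3.1 (remainder identity).** *For $0\le L\le K$,*

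$$\hat\nabla^{\rm Bi}\mathcal L=\mathbf v^L_0\qquad\text{and}\qquad \mathbf p-\mathbf v^L=\mathbb T^{L+1}\mathbf p.$$

*Proof.* We have $\mathbf v^L=\sum_{l=0}^L\mathbb T^l\bar{\mathbf g}$, whose entry $0$ is (2) by (3). By (4), $\mathbf p-\mathbf v^0=\mathbb T\mathbf p$ and $\mathbf p-\mathbf v^{l+1}=\mathbb T(\mathbf p-\mathbf v^l)$. ∎

The BinomMAML algorithm is this iteration, with the entries that are already exact skipped.

**Theorem 3.2 (operator cascade).** *For $0\le i<L$ and $0\le k\le K-i$, let*

$$(\mathbb B^i\mathbf x)_k:=\mathbf p_{K-i}+\sum_{j=k}^{K-1-i}\mathbf A_j\mathbf x_{j+1}.$$

*Then $\hat\nabla^{\rm Bi}\mathcal L=(\mathbb B^{L-1}\cdots\mathbb B^0\bar{\mathbf g})_0$.*

In the original notation, $\mathbf p_{K-i}$ is $\mathbf P^i\mathbf g$, the index $k$ is $k_{L-1-i}+1$, and the convention $k_0=-1$ selects entry $0$.

**Remark 3.3.** The first half of Proposition 3.1, and the exactness of the last entries of $\mathbf v^l$, are special cases of Theorem 2 of Fagnou et al. (2025). Entry $0$ of the second half, once expanded and grouped by the last index, is the formula in Lemma B.4 of Zhang et al. (2026). Neither result is assumed here.

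### 3.2 Error bounds

**Corollary 3.4.** *If $\|\mathbf A_k\|\le a$ for all $k$, then*

$$E^{\rm Bi}\le a^{L+1}\!\!\sum_{0\le k_1<\dots<k_{L+1}<K}\!\!\|\mathbf p_{k_{L+1}+1}\|=a^{L+1}\sum_{k=0}^{K-1}\binom kL\|\mathbf p_{k+1}\|, \tag{5a}$$

$$E^{\rm Tr}\le a\sum_{k=0}^{K-L-1}\|\mathbf p_{k+1}\|. \tag{5b}$$

*Proof.* Apply the triangle inequality to $(\mathbb T^{L+1}\mathbf p)_0$, written as in (3), and to $\mathbf p_0-\mathbf p_{K-L}=\sum_{k<K-L}\mathbf A_k\mathbf p_{k+1}$. Exactly $\binom kL$ index tuples end with $k_{L+1}=k$. ∎

Each assumption below serves only to bound $\|\mathbf A_k\|$ and $\|\mathbf p_{k+1}\|$ in (5).

**Assumption 3.5.** The gradient of $\ell^{\rm trn}$ is $H$-Lipschitz, with $H>0$.

From now on $a:=\alpha H$, so that $\|\mathbf A_k\|\le a$.

**Theorem 3.6.** *Under Assumption 3.5,*

$$E^{\rm FO}\le[(1+a)^K-1]\,\|\mathbf g\|, \tag{6a}$$

$$E^{\rm Tr}\le[(1+a)^K-(1+a)^L]\,\|\mathbf g\|, \tag{6b}$$

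$$E^{\rm Bi}\le\sum_{l=L+1}^K\binom Kl a^l\,\|\mathbf g\|. \tag{6c}$$

*All three bounds are sharp. If $0<L<K$ and $\mathbf g\ne\mathbf 0$, they strictly decrease in the order listed.*

The conditions in the last sentence are implicit in the original statement. Without them, at least two of the bounds coincide.

**Assumption 3.7.** The function $\ell^{\rm trn}$ is convex.

**Theorem 3.8.** *Under Assumptions 3.5 and 3.7, if $\alpha\le2/H$, then*

$$E^{\rm Bi}\le\binom K{L+1}a^{L+1}\|\mathbf g\|. \tag{7}$$

**Assumption 3.9.** For some $0\le M\le K$ and $0<h\le H$, the function $\ell^{\rm trn}$ is $h$-strongly convex near each of $\boldsymbol\phi^{K-M},\dots,\boldsymbol\phi^{K-1}$.

The original assumption also requires $M\le\min\{L,K-L\}$. The BinomMAML bound does not need this.

**Theorem 3.10.** *Under Assumptions 3.5 and 3.9, let $\alpha\le2/(H+h)$ and $r:=1-\alpha h$. Then*

$$E^{\rm Bi}\le\Bigg[a^{L+1}\sum_{l=1}^M\binom{K-l}Lr^{l-1}+r^M\sum_{l=L+1}^{K-M}\binom{K-M}la^l\Bigg]\|\mathbf g\|. \tag{8a}$$

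*If also $M\le L$, then*

$$E^{\rm Tr}\le r^M\big[(1+a)^{K-M}-(1+a)^{L-M}\big]\|\mathbf g\|. \tag{8b}$$

One statement covers the decay in all three settings.

**Theorem 3.11 (super-exponential decay).** *Let $b(L)$ be the right-hand side of (6c), (7) or (8a), with all other parameters fixed. For $1\le L\le K$,*

$$b(L)\le\frac{a(K-L)}L\,b(L-1),\qquad\text{and hence}\qquad b(L)\le\frac{[a(K-1)]^L}{L!}\,b(0). \tag{9}$$

This implies the decay claims of the original Theorems 3.8 and 3.10. Take $C_\alpha=C'_\alpha=K/(L+1)$, which is at most $(K-1)/L$ for $0<L<K$. If $\alpha\le1/(C_\alpha H)$, every further factor $a(K-l)/l$ with $l>L$ is less than one.

The original proofs express the decay through the rates $[eaK/(L+1)]^{L+1}$ and $[ea(K-1)/L]^L$. These follow from (7) and (9), since $\binom Kn\le K^n/n!$ and $n!\ge(n/e)^n$.

## 4 Numerical test of the baseline bounds

Three inequalities of the original Theorems 3.8 and 3.10 remain. For $\alpha\le1/H$, they assert that

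$$E^{\rm FO}\le[1-(1-a)^K]\,\|\mathbf g\|, \tag{10a}$$

$$E^{\rm Tr}\le[1-(1-a)^{K-L}]\,\|\mathbf g\| \tag{10b}$$

under Assumptions 3.5 and 3.7, and that

$$E^{\rm FO}\le\max\{(1+a)^{K-M}r^M-1,\ 1-(1-a)^K\}\,\|\mathbf g\| \tag{10c}$$

under Assumptions 3.5 and 3.9. Their published proofs treat a product of symmetric matrices as symmetric, and the inequalities themselves can fail.

### 4.1 A counterexample

Take $d=K=2$, $\alpha=1$, $\boldsymbol\theta=(0,2)$, and

$$\ell^{\rm trn}(\boldsymbol\phi)=\tfrac12\max\{\|\boldsymbol\phi\|-1,0\}^2-\langle\mathbf e_1,\boldsymbol\phi\rangle,\qquad \ell^{\rm val}(\boldsymbol\phi)=\langle\mathbf e_2,\boldsymbol\phi\rangle.$$

Up to a linear term, $\ell^{\rm trn}$ is half the squared distance to the unit disk. It is therefore convex with $H=1$.

Outside the disk, a GD step is $\boldsymbol\phi\mapsto\boldsymbol\phi/\|\boldsymbol\phi\|+\mathbf e_1$. Thus $\boldsymbol\phi^1=(1,1)$, and differentiating the step gives

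$$\mathbf I+\mathbf A_0=\frac12\begin{pmatrix}1&0\\0&0\end{pmatrix},\qquad \mathbf I+\mathbf A_1=\frac1{2\sqrt2}\begin{pmatrix}1&-1\\-1&1\end{pmatrix}.$$

Since $\mathbf g=(0,1)$, we get $\mathbf p_0=(-1/\sqrt{32},\,0)$ and

$$E^{\rm FO}=\sqrt{33/32}>1.$$

The right-hand sides of (10a), and of (10b) with $L=0$, equal $1$. The Hessian at $\boldsymbol\phi^1$ has least eigenvalue $1-1/\sqrt2>1/4$, so the original Assumption 3.9 holds with $L=M=1$ and $h=1/4$. The right-hand side of (10c) is then $\max\{1/2,1\}=1$ as well.

### 4.2 Range of validity

The failure is not confined to $\alpha=1/H$ or to $L=0$. Appendix C proves the following criterion.

**Theorem 4.1.** *Let $\alpha<1/H$, $L<K$ and $h<H$. Write the right-hand side of (10a), (10b) or (10c) as $\beta\|\mathbf g\|$, and let $c$ be, respectively,*

$$\frac{Ka}{2-a},\qquad \frac{(K-L)a}{2-a},\qquad (K-M)a+M\,\frac{a-\alpha h}{2-a-\alpha h}.$$

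*If $c\le\beta$, the inequality holds. If $c>\beta$, it fails for some losses on $\mathbb R^2$ that satisfy its assumptions.*

For example, (10a) and (10b) hold when $a<1/K$. Indeed, for $n\le K$, Bernoulli's inequality $(1-a)^{-n}\ge1+na/(1-a)$ gives

$$1-(1-a)^n\ge \frac{na}{1-a+na}\ge \frac{na}{2-a}.$$

## 5 Conclusions

BinomMAML is Picard iteration for the summed form of backpropagation. Its algorithm, its three error bounds and their decay all follow from $\mathbf p-\mathbf v^L=\mathbb T^{L+1}\mathbf p$. The published error bounds for BinomMAML hold in full, while three of the baseline bounds need the step-size condition of Theorem 4.1.

## A Algorithm derivation

**Proof of Theorem 3.2.** The sum (3) for $(\mathbb T^{i+2}\mathbf p)_{K-i}$ is empty, so $\mathbf v^{i+1}_{K-i}=\mathbf p_{K-i}$ by Proposition 3.1. Hence, for $k\le K-i$,

$$\mathbf v^{i+1}_k=\mathbf v^{i+1}_{K-i}+\sum_{j=k}^{K-1-i}\mathbf A_j\mathbf v^i_{j+1}=(\mathbb B^i\mathbf v^i)_k.$$

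Since $\mathbb B^i$ reads only entries of index at most $K-i$, these identities compose to $\mathbf v^L_0=(\mathbb B^{L-1}\cdots\mathbb B^0\bar{\mathbf g})_0$. ∎

## B Error analysis

All errors and bounds are homogeneous in $\mathbf g$, so take $\|\mathbf g\|=1$.

**Proof of Theorem 3.6.** Insert $\|\mathbf p_{k+1}\|\le(1+a)^{K-1-k}$ into (5). In the scalar example $\mathbf A_k=a$, $\mathbf g=1$, which arises from $\ell^{\rm trn}(\phi)=-H\phi^2/2$, all terms are positive and every inequality used is an equality. The resulting bounds are therefore exactly the errors in this example.

There the meta-gradient is $(1+a)^K$, and the three estimates are

$$1,\qquad (1+a)^L=\sum_{l=0}^L\binom Ll a^l,\qquad \sum_{l=0}^L\binom Kl a^l.$$

Subtracting them from $(1+a)^K$ gives (6). They strictly increase when $0<L<K$, which gives the ordering. ∎

With $n$ steps in place of $K$, the equality case of (5a) just used reads

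$$a^{L+1}\sum_{k=0}^{n-1}\binom kL(1+a)^{n-1-k}=\sum_{l=L+1}^n\binom nl a^l. \tag{11}$$

This also holds for $n\le L$, where both sides vanish.

**Proof of Theorem 3.8.** The symmetric matrices $\mathbf I+\mathbf A_k$ have spectra in $[1-a,1]\subseteq[-1,1]$, so $\|\mathbf p_k\|\le1$ for all $k$. The first sum in (5a) has $\binom K{L+1}$ terms. ∎

**Proof of Theorem 3.10.** For $k\ge K-M$, the spectrum of $\mathbf I+\mathbf A_k$ lies in $[1-a,r]\subseteq[-r,r]$. Therefore

$$\|\mathbf p_{k+1}\|\le\begin{cases}r^{K-1-k},&k\ge K-M,\\ r^M(1+a)^{K-M-1-k},&k<K-M.\end{cases}$$

In (5a), the indices $k=K-l$ with $1\le l\le M$ give the first term of (8a). The remaining indices give the second term, by (11) with $n=K-M$. If $M\le L$, only indices $k<K-M$ occur in (5b), and the geometric sum gives (8b). ∎

**Proof of Theorem 3.11.** Each bound was obtained by replacing $\|\mathbf p_{k+1}\|$ in (5a) with a number $w_k\ge0$ independent of $L$. Thus

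$$b(L)=a^{L+1}\sum_{k=0}^{K-1}\binom kLw_k.$$

For $k<K$,

$$\binom kL=\frac{k-L+1}L\binom k{L-1}\le\frac{K-L}L\binom k{L-1},$$

which gives (9). ∎

## C Analysis of the baseline bounds

The first half of the proof adapts the standard argument for compositions of averaged operators (see Combettes & Yamada, 2015, Section 2). Huang et al. (2019) use planar geometry to show tightness in that setting.

**Proof of Theorem 4.1.** Put $q:=1-a>0$, and define $n$ and $\mu_k$ as follows.

- For (10b), let $n:=K-L$ and $\mu_k:=1$. Inequality (10a) is the case $L=0$.
- For (10c), let $n:=K$, with $\mu_k:=1+a$ for $k<K-M$ and $\mu_k:=r$ otherwise.

In each case the error is $\|\mathbf p_0-\mathbf p_n\|$, we have $\|\mathbf p_n\|\le\|\mathbf g\|$, and $\mathbf I+\mathbf A_k$ has spectrum in $[q,\mu_k]$. Moreover,

$$\beta=\max\Big\{\prod_{k<n}\mu_k-1,\ 1-q^n\Big\},\qquad c=\sum_{k<n}c_k,\qquad c_k:=\frac{\mu_k-q}{\mu_k+q}>0.$$

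If $\beta=1-q^n$, set $s_k:=q$ and $\sigma:=1$. Otherwise set $s_k:=\mu_k$ and $\sigma:=-1$. Then $s:=\prod_{k<n}s_k$ satisfies $1-s=\sigma\beta$. Define

$$\mathbf N_k:=(\mathbf I+\mathbf A_k)/s_k,\qquad \mathbf y_n:=\mathbf p_n,\qquad \mathbf y_k:=\mathbf N_k\mathbf y_{k+1},$$

so that $\mathbf p_0=s\mathbf y_0$.

The spectrum of $\mathbf N_k$ lies in $[q/s_k,\mu_k/s_k]$, an interval with $1$ as an endpoint. Every $\lambda$ in this interval satisfies $0\le\sigma(\lambda-1)\le c_k(\lambda+1)$. Hence $(\lambda-1)^2\le c_k\sigma(\lambda^2-1)$, with equality at both endpoints. Diagonalizing $\mathbf N_k$ gives

$$\|\mathbf y_k-\mathbf y_{k+1}\|^2\le c_k\Delta_k,\qquad \Delta_k:=\sigma\big(\|\mathbf y_k\|^2-\|\mathbf y_{k+1}\|^2\big)\ge0. \tag{12}$$

Let $\Delta:=\sum_{k<n}\Delta_k=\sigma(\|\mathbf y_0\|^2-\|\mathbf y_n\|^2)$. Expanding the squares shows that

$$\|\mathbf p_0-\mathbf p_n\|^2-\beta^2\|\mathbf p_n\|^2=s\big(\|\mathbf y_0-\mathbf y_n\|^2-\beta\Delta\big). \tag{13}$$

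*The case $c\le\beta$.* By (12) and the Cauchy–Schwarz inequality,

$$\|\mathbf y_0-\mathbf y_n\|^2\le\Big(\sum_{k<n}\sqrt{c_k\Delta_k}\Big)^2\le c\Delta.$$

So (13) is nonpositive, which proves the bound.

*The case $c>\beta$.* Take $\mathbf g=\mathbf e_1$ and $\mathbf A_k=\mathbf 0$ for $k\ge n$, so that $\mathbf y_n=\mathbf e_1$. Let $\lambda_k$ be the endpoint of $[q/s_k,\mu_k/s_k]$ other than $1$, and let $t>0$ be small. For $k=n-1,\dots,0$, choose a unit vector $\mathbf u_k=\mathbf e_2+O(t)$ with

$$(\lambda_k-1)\langle\mathbf u_k,\mathbf y_{k+1}\rangle=c_kt,$$

and set $\mathbf N_k:=\mathbf I+(\lambda_k-1)\mathbf u_k\mathbf u_k^\top$. Then $\mathbf y_k=\mathbf y_{k+1}+c_kt\,\mathbf u_k$. In particular $\mathbf y_k=\mathbf e_1+O(t)$, which makes the next choice possible.

The eigenvalues of $\mathbf N_k$ are the two endpoints, so (12) is an equality and $\Delta_k=c_kt^2$. Consequently (13) equals $sc(c-\beta)t^2+O(t^3)$, which is positive for small $t$.

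The Hessians $-\mathbf A_k/\alpha$ so obtained have spectra in their admissible intervals $[0,H]$, $[-H,H]$ or $[h,H]$. The violation is strict, so it survives a small perturbation that moves these spectra into the interiors. Lemma C.1 then supplies an admissible training loss, and we take $\ell^{\rm val}=\langle\mathbf g,\cdot\rangle$. ∎

**Lemma C.1.** *Let $0<a<1$, and let $J$ be $(0,H)$ or $(-H,H)$. Let $\mathbf B_0,\dots,\mathbf B_{K-1}$ be symmetric with spectra in $J$, and let $\boldsymbol\theta\ne\mathbf 0$. There is a $C^\infty$ loss whose Hessian has spectrum in $J$ everywhere and equals $\mathbf B_k$ near the $k$-th GD iterate from $\boldsymbol\theta$.*

*Proof.* GD on $\frac H4\|\boldsymbol\phi\|^2$ visits the distinct points $\boldsymbol\phi^k=(1-a/2)^k\boldsymbol\theta$. We modify this quadratic with a standard logarithmic cutoff. Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,-2]$ and to $0$ on $[-1,\infty)$. With $\mathbf z_k:=\boldsymbol\phi-\boldsymbol\phi^k$, set

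$$\ell^{\rm trn}(\boldsymbol\phi):=\frac H4\|\boldsymbol\phi\|^2+\frac12\sum_{k<K}\chi\big(\delta\log\|\mathbf z_k\|\big)\,\mathbf z_k^\top\Big(\mathbf B_k-\frac H2\mathbf I\Big)\mathbf z_k,$$

where the cutoff is $1$ at $\mathbf z_k=\mathbf 0$.

For small $\delta>0$, the added terms have disjoint supports. The $k$-th is a quadratic form in $\mathbf z_k$ near $\boldsymbol\phi^k$. Thus the iterates are unchanged, and the Hessian near $\boldsymbol\phi^k$ is $\mathbf B_k$.

The first and second derivatives of the $k$-th cutoff are $O(\delta/\|\mathbf z_k\|)$ and $O(\delta/\|\mathbf z_k\|^2)$. On its support, the Hessian is therefore $(1-\chi)\frac H2\mathbf I+\chi\mathbf B_k+O(\delta)$, uniformly. Off the supports it is $\frac H2\mathbf I$. For small $\delta$, all these matrices have spectra in $J$. ∎
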